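\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\title{The complexity of axiomatic means in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of the axiomatic mean of Es-Sahib, Heinich and Navas, which for positive definite matrices is the Ando--Li--Mathias geometric mean. It is defined by a recursion whose cost grows factorially with the sample size. We show that the difficulty lies in the mean itself. Locating it in a metric tree is PSPACE-complete, and computing it to a prescribed number of digits is \#P-hard on open books and for positive definite matrices. At moderate accuracy the situation is different. For matrices of bounded condition number we give a randomized algorithm whose cost is polynomial in the sample size, the dimension and the inverse error. In every Hadamard space, a random subsample of size $m$ approximates the mean with error $O(m^{-1/2})$, which also gives the optimal rate in its law of large numbers.
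\end{abstract}

\section{Introduction}
Positive definite matrices, metric trees and open books are standard examples of Hadamard spaces, that is, complete geodesic spaces of non-positive curvature \cite{bacak,sturm}. The arithmetic mean has several inequivalent extensions to these spaces. The Fr\'echet mean minimizes the sum of squared distances. The inductive mean \cite{sturm} moves towards each new observation along a geodesic. A third extension replaces each of $n$ points by the mean of the other $n-1$, and repeats this until the points merge. This \emph{axiomatic mean} $\beta_n$ is due to Es-Sahib and Heinich \cite{esh}, and was extended beyond locally compact spaces by Lawson and Lim \cite{ll} and Navas \cite{navas}. For positive definite matrices it is the mean of Ando, Li and Mathias \cite{alm}, who introduced it to meet their ten requirements for a geometric mean.

Evaluating $\beta_n$ from its definition takes at least of the order of $n!$ midpoints. Bini, Meini and Poloni \cite{bmp} obtained faster convergence by changing the mean, but the factorial remains. Poloni \cite{poloni} gave a group-theoretic explanation: for $n>4$, the known ways of building symmetric means by composition and limits cannot avoid such a recursion. K\"ostenberger and Stark \cite{ks} compare the statistical guarantees and the cost of the different means. They describe the axiomatic mean as hard to compute in practice, and record that it has no approximation scheme with explicit error bounds like the one of Lim and P\'alfia \cite{lp} for the Fr\'echet mean. Its laws of large numbers \cite{esh,navas} are qualitative, whereas sharp finite sample bounds are now known for the Fr\'echet mean \cite{bbs,schoetz}.

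These observations concern particular constructions. They leave open whether some other algorithm finds the same point quickly, and we are not aware of a hardness result or of a polynomial approximation scheme for $\beta_n$. Hardness is known for Wasserstein barycenters \cite{ab}, and for the geometric mean of two exponentially large matrices described by circuits \cite{lwwz}. Our inputs are explicit, and their Fr\'echet means are easy to compute. We prove the following.
\begin{enumerate}
\item Theorem \ref{thm:tree} shows that locating $\beta_n$ in a finite metric tree is PSPACE-complete. Remote observations act as threshold gates on the means of subsamples, and we use these gates to evaluate a two-player game.
\item Theorem \ref{thm:matrix} shows that computing the Ando--Li--Mathias mean to a prescribed number of digits is \#P-hard. Proposition \ref{prop:book} does the same for every open book with at least three sheets.
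\item Theorem \ref{thm:sub} bounds the error of subsampling in any Hadamard space. The bound is within a factor of two of the Euclidean identity, and yields the rate $n^{-1/2}$ in the law of large numbers.
\item Theorem \ref{thm:fpras} gives a fully polynomial randomized approximation scheme for the Ando--Li--Mathias mean of matrices with bounded condition number, in any dimension.
\end{enumerate}

\section{Axiomatic Means on Trees}
Let $(H,d)$ be a Hadamard space. Put $\beta_1(x)=x$ and let $\beta_2$ be the midpoint. For $x\in H^n$ define $\hat x\in H^n$ by
\[
\hat x_i=\beta_{n-1}(x_1,\dots,x_{i-1},x_{i+1},\dots,x_n).
\]
For $n\geq3$, all coordinates converge to one point under iteration of $x\mapsto\hat x$, and this point is $\beta_n(x)$. The map $\beta_n$ is symmetric and has the following properties \cite{esh,ll,navas}.
\begin{enumerate}
\item[(B1)] $\beta_n(x)=\beta_n(\hat x)$.
\item[(B2)] $d(\beta_n(x),\beta_n(y))\leq\frac1n\sum_i d(x_i,y_i)$.
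\item[(B3)] If the $x_i$ lie in a closed convex set $C$, so does $\beta_n(x)$, and $\varphi(\beta_n(x))\leq\frac1n\sum_i\varphi(x_i)$ for every continuous convex $\varphi:C\to\mathbb R$.
\end{enumerate}
Property (B3) holds for midpoints and is preserved by the construction. It is an equality for affine $\varphi$. In particular, $\beta_n$ is the arithmetic mean on any geodesic.

Given a finite family $(x_i)_{i\in V}$, we write $\beta(S)$ for the mean of the points indexed by a non-empty set $S\subseteq V$. We write $S+i$ and $S-i$ for adding and deleting an index, and $s=|S|$, $t=|T|$. Sums over $T\subseteq S$ always omit the empty set. By (B1), $\beta(S)$ is the mean of the points $\beta(S-i)$, $i\in S$.

We will repeatedly solve the same linear recursion. Let $p(s,t)=t!\,(s-t)!/(s+1)!$. If real set functions $u,\phi$ satisfy $(s+1)u(S)=\phi(S)+\sum_{i\in S}u(S-i)$ for all $S\neq\emptyset$, then
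\begin{equation}\label{eq:unroll}
u(S)=\frac{u(\emptyset)}{s+1}+\sum_{T\subseteq S}p(s,t)\phi(T).
\end{equation}
To see this, add a new index $h$ and delete the elements of $S+h$ in uniformly random order. Then $p(s,t)$ is the probability that exactly $T$ remains when $h$ has been deleted.

\begin{lemma}\label{lem:far}
Let $K$ be a finite metric tree of diameter at most $\Delta$ containing the points $(x_i)_{i\in V}$. Let $M\geq|V|\Delta$ and $S\subseteq V$.
\begin{enumerate}
\item[(i)] Attach a ray at $v\in K$, and place $x_h$ on it at height $M$. Then $\beta(S+h)$ lies on this ray, at height
\[
\frac{M}{s+1}-\sum_{T\subseteq S}p(s,t)\,d(\beta(T),v).
\]
\item[(ii)] Let $J=[u,v]\subseteq K$ be a segment of length $\ell>0$, with nearest point projection $\pi_J$. Attach rays at $u$ and $v$, and identify their union with $J$ with the real line, so that $J=[0,\ell]$. Place $x_{h'}=-M$ and $x_h=M+a$, where $a\geq\ell$. Then $\beta(S+h'+h)$ lies on this line, at
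\[
\frac{a}{s+2}+\sum_{T\subseteq S}2p(s+1,t)\,\pi_J(\beta(T)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) we use induction on $s$. The points $\beta(S-i+h)$ lie on the ray, so they lie on one geodesic together with $\beta(S)$. Along this geodesic, $\beta(S)$ has height $-d(\beta(S),v)$. Hence the height of $\beta(S+h)$ is the average of these $s+1$ heights, and \eqref{eq:unroll} gives the formula. Its value is at least $(M-s\Delta)/(s+1)\geq0$, which continues the induction.

For (ii), part (i) and induction show that $\beta(U)$ lies on the line whenever $U$ contains $h$ or $h'$. Its coordinate is the average of those of the $\beta(U-i)$, provided that $\beta(T)$ is given the coordinate $\ell-d(\beta(T),v)$ when $U=T+h$, and $d(\beta(T),u)$ when $U=T+h'$. Delete the elements of $S+h'+h$ in random order until both $h$ and $h'$ are gone or only one element is left. We end at each of $x_h,x_{h'}$ with probability $1/(s+2)$. We end at $T$ by deleting $h$ with probability $p(s+1,t)$, and likewise for $h'$. The claim follows from $\ell-d(y,v)+d(y,u)=2\pi_J(y)$ for $y\in K$.
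\end{proof}

Suppose that $K$ is a real interval and $v=0$, so that the whole configuration lies in a tripod. Then $\beta(S+h)$ has height $(M-\Psi(S))/(s+1)$, where
\begin{equation}\label{eq:psi}
\Psi(S)=\sum_{T\subseteq S}\frac{(t-1)!\,(s-t)!}{s!}\Bigl|\sum_{i\in T}x_i\Bigr|=\sum_{i\in S}\sigma_ix_i .
\end{equation}
Here $\sigma_i$ is the expected sign of the sum of $x_i$ and its predecessors in a random ordering of $S$. In particular, $0\leq\Psi(S)\leq\sum_{i\in S}|x_i|$. The weights in \eqref{eq:psi} are those of the Shapley value, which is hard to compute for weighted majority games \cite{dp}. The next proposition has a similar source.

Throughout, input numbers are rational and written in binary. \emph{Computing} a point means finding it up to an error $2^{-b}$, where $b$ is given in unary, and \#P-hardness refers to polynomial time Turing reductions. We use Valiant's theorem \cite{valiant} that counting perfect matchings in bipartite graphs is \#P-hard. We also use a standard device. A system of linear equations in $0/1$ unknowns with non-negative integer data is equivalent to a single equation, obtained by reading the coefficients as digits in a base larger than all row sums and right-hand sides.

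\begin{proposition}\label{prop:book}
Computing $\beta_n$ is \#P-hard on the tripod, and hence on every open book with at least three sheets.
\end{proposition}
\begin{proof}
Take a bipartite graph with $m$ vertices on each side and $n-1\geq m$ edges. There are positive integers $x_e$ and $Y$ such that a set of edges is a perfect matching exactly when its weights $x_e$ sum to $Y$. Add the point $x_*=-Y+j$, and let $\Psi_j$ be the value of \eqref{eq:psi} for all $n$ points. On the integers, the second difference of $|\cdot|$ is $2$ at zero and vanishes elsewhere. Thus $\Psi_{-1}-2\Psi_0+\Psi_1$ is $2\,m!\,(n-m-1)!/n!$ times the number of perfect matchings. Finally, the tripod is a closed convex subset of the open book.
\end{proof}

With more branch points we can iterate Lemma \ref{lem:far}. Let $(x_i)_{i\in W}$ be integers, $B=\sum_i|x_i|$ and $1\leq m_0\leq|W|$. Let $\tau\in[0,B]$ satisfy $m_0!\,\tau\in\mathbb Z$, and let $\theta_s\in\{1,\dots,s\}$ for $m_0<s\leq|W|$. Define $g(S)\in\{0,1\}$ for $S\subseteq W$ with $s\geq m_0$ by
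\begin{equation}\label{eq:cascade}
g(S)=1\iff
\begin{cases}
\Psi(S)<\tau, & s=m_0,\\
\sum_{i\in S}g(S-i)\geq\theta_s, & s>m_0.
\end{cases}
\end{equation}

\begin{proposition}\label{prop:cascade}
From these data one can construct in polynomial time a metric tree of maximal degree three, a family of vertices and an oriented edge $J$ with the following property. The mean of the family projects to the initial point of $J$ if $g(W)=0$, and to its terminal point if $g(W)=1$.
\end{proposition}
\begin{proof}
At stage $k$ we have a tree $K_k$, an oriented edge $J_k=[0,\ell_k]$, and points indexed by $V_k=W\cup U_k$, where $U_k$ is the ordered list
\[
h_0,\ h_1',\ h_1,\ \dots,\ h_k',\ h_k.
\]
Call $T\subseteq V_k$ \emph{complete} if it contains $U_k$. Otherwise $T$ has \emph{type $0$} if the last element of $U_k$ that it misses is unprimed, and \emph{type $1$} if that element is primed. Put $n_k=m_0+3k+1$ and $f_k(T)=\pi_{J_k}(\beta(T))/\ell_k\in[0,1]$. We maintain three properties.
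\begin{enumerate}
\item[(a)] If $t<n_k$, then $f_k(T)=\mathbf 1\{h_k\in T\}$.
\item[(b)] If $t=n_k$, then $f_k(T)=g(T\cap W)$ for complete $T$, and otherwise $f_k(T)$ is the type of $T$.
\item[(c)] If $t=n_k+1$, then $f_k(T)=0$ unless $T$ has type $1$.
\end{enumerate}
For $k=|W|-m_0$ we have $|V_k|=n_k$, so (b) will prove the proposition.

At stage $0$, attach a ray to the real line at $0$ and place $x_{h_0}$ at height $M=(|W|+2)(B+1)$. Let $J_0$ run from height $(M-\tau)/n_0$ to height $(M-\tau+1/m_0!)/n_0$. Sets without $h_0$ have $f_0=0$. The point $\beta(S+h_0)$ has height $(M-\Psi(S))/(s+1)$ with $0\leq\Psi(S)\leq B$. By the choice of $M$, it lies above $J_0$ if $s<m_0$ and below $J_0$ if $s>m_0$. If $s=m_0$, then $m_0!\,\Psi(S)$ is an integer, and so $f_0(S+h_0)=g(S)$.

Suppose that stage $k$ has been built. For $S\subseteq V_k$ put
\[
\Sigma(S)=\sum_{T\subseteq S}2p(s+1,t)f_k(T)\in[0,1].
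\]
Consider first $s=n_k+1$. By (a),
\[
\Sigma(S)=c\,\mathbf 1\{h_k\in S\}+wN(S)+2p(s+1,s)f_k(S),\qquad N(S)=\sum_{i\in S}f_k(S-i),
\]
where $c=\sum_{t=1}^{s-2}\binom{s-1}{t-1}2p(s+1,t)$ and $w=2p(s+1,s-1)$. Note that $c+sw\leq1$. Let $\theta=\theta_{m_0+k+1}$ and $\lambda=c+w(k+\theta-1)$. We apply (b) and (c) in three cases.
\begin{itemize}
\item If $S$ is complete, then $N(S)=k+\sum_{i\in S\cap W}g((S\cap W)-i)$. Hence $\Sigma(S)\geq\lambda+w$ if $g(S\cap W)=1$, and $\Sigma(S)\leq\lambda$ otherwise.
\item If $S$ has type $0$, only the deletion of a primed element can change its type. Hence $N(S)\leq k$ and $\Sigma(S)\leq\lambda$.
\item If $S$ has type $1$, then $h_k\in S$, and only the deletion of an unprimed element of $U_k$ can change the type. Hence $N(S)\geq s-k-1=m_0+2k+1\geq k+\theta$, and $\Sigma(S)\geq\lambda+w$.
\end{itemize}
Write $n=n_{k+1}=n_k+3$, and let $\Delta$ be the diameter of $K_k$. Apply Lemma \ref{lem:far}(ii) to $J_k$ with $h'=h'_{k+1}$, $h=h_{k+1}$,
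\[
a=n(n+1)\ell_k,\qquad M=(|V_k|+1)(\Delta+a).
\]
On the new line let
\[
J_{k+1}=\Bigl[\frac an+\ell_k\lambda,\ \frac an+\ell_k(\lambda+w)\Bigr]\subseteq\Bigl[\frac an,\ \frac an+\ell_k\Bigr].
\]
This segment lies on the ray towards $x_h$.

If $h\notin T$, then $\beta(T)$ lies in $K_k$ or on the other ray, so $f_{k+1}(T)=0$. If $h\in T$ and $h'\notin T$, then $\beta(T)$ has height at least $a$ by Lemma \ref{lem:far}(i), so $f_{k+1}(T)=1$. If $T=S+h'+h$, then $\beta(T)$ has coordinate $a/t+\ell_k\Sigma(S)$. By the choice of $a$, this gives $f_{k+1}(T)=1$ for $t<n$ and $f_{k+1}(T)=0$ for $t>n$. For $t=n$ the three cases above apply. This proves (a)--(c) at stage $k+1$.

We cut each ray at its last data point. Each stage multiplies the diameter by at most a polynomial in $|W|$, and the common denominator of the lengths by at most $n_{k+1}!$. All numbers therefore have polynomially many bits.
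\end{proof}

We reduce from the following game. Given a formula in conjunctive normal form without negations, players I and II alternately claim its variables, with I starting. Player I wins if he claims a variable of every clause. Schaefer \cite{schaefer} proved that deciding the winner is PSPACE-complete.

\begin{theorem}\label{thm:tree}
Given a finite metric tree and vertices $x_1,\dots,x_n$, the mean $\beta_n(x_1,\dots,x_n)$ can be computed in polynomial space. Given also an edge whose interior is promised not to contain the mean, it is PSPACE-complete to decide on which side of the edge the mean lies. This holds even for trees of maximal degree three.
\end{theorem}
\begin{proof}
For the upper bound, run the defining recursion with $j\geq2$ rounds at every level, return the first coordinate, and round each midpoint with error at most $\eta$. Let $e_k$ be the largest error for $k$ points, and let $\Delta$ be the diameter of the tree. By (B2) and symmetry, the map $x\mapsto\hat x$ is non-expansive for the maximum distance, and it at least halves diameters when $k\geq3$. Hence $e_k\leq je_{k-1}+2^{-j}\Delta$, and $e_n\leq j^n(\eta+2^{-j}\Delta)$. Polynomial values of $j$ and $\log(1/\eta)$ suffice, and only $O(n^2)$ points are stored at any time.

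For the lower bound, take an instance of Schaefer's game with $\nu$ variables. We first express the winning condition by linear equations. For each clause introduce $P=\nu(\nu+2)$ new $0/1$ slack variables and the equation
\begin{equation}\label{eq:clause}
(\nu+1)\cdot(\text{sum of the variables of the clause})+(\text{sum of its slack variables})=P+1.
\end{equation}
In the new game, a move gives the value $0$ or $1$ to any unassigned variable. The first $\nu$ moves alternate, starting with I. All later moves belong to I, who wins if all equations \eqref{eq:clause} hold.

If after $\nu$ moves all variables of some clause are $0$, then I loses. Otherwise he sets the remaining original variables to $1$. Each equation then requires a slack sum between $\nu+1$ and $P-\nu$. He can achieve this, since at most $\nu$ slack variables have been assigned.

The two games have the same winner. Indeed, let $c=1$ if I wins the original game and $c=0$ otherwise. The winner simulates his original strategy. If the opponent gives the value $1-c$ to an unclaimed original variable, he records this as a claim of that variable. He records any other move as a claim of an arbitrary unclaimed variable. A variable chosen by his own strategy then never has the value $1-c$. He gives it the value $c$, or plays a slack variable if it has that value already. After $\nu$ moves all variables he has claimed have the value $c$, so he wins.

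Let $m$ be the total number of variables. Introduce two \emph{items} $(v,0)$ and $(v,1)$ for each variable $v$, and represent a partial assignment by the items that are still possible. A move then deletes one item. Combine \eqref{eq:clause} with the equations stating that exactly one item of each variable is present. We obtain positive integer weights $y_i$ and a target $Y$ such that a set of items has weight $Y$ exactly when it is a full assignment won by I.

Let $A=2(Y+\sum_iy_i)$. The family $W$ consists of the items, placed at $y_i$, two \emph{left anchors} placed at $-A$, and a \emph{right anchor} placed at $2A-Y$. Put $m_0=m+2$ and $\tau=2A-Y/3$. Let $y$ denote the weight of the items in a set $S$. If $S$ contains no anchor, or only one left anchor, then $\Psi(S)\leq A+y<\tau$. In each of the following three cases, the sign of a partial sum depends only on the anchors it contains, and \eqref{eq:psi} gives:
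\begin{center}
\begin{tabular}{lcccc}
\toprule
Anchors in $S$ & $\sigma$ (left) & $\sigma$ (right) & $\sigma$ (item) & $\Psi(S)-\tau$\\
\midrule
two left & $-1$ & & $-1/3$ & $(Y-y)/3$\\
one left, one right & $0$ & $1$ & $2/3$ & $2(y-Y)/3$\\
all three, with $y<Y$ & $-2/3$ & $1/3$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Put $\theta_{m+3}=1$, and call $S$ \emph{good} if $g(S)=0$. We claim that a set $S$ of size $m+3$ is good exactly when it contains all anchors and $y=Y$. If $S$ misses an anchor, one deletion leaves no anchor or a single left anchor, so $S$ is not good. If $S$ has all anchors and $y>Y$, deleting the right anchor gives $\Psi<\tau$. If $y<Y$, deleting a left anchor does so. If $y=Y$, every deletion gives $\Psi=\tau$. This proves the claim.

For $1\leq r\leq m$ and $s=m+3+r$, put $\theta_s=s$ if I moves when $r$ variables are unassigned, and $\theta_s=s-2r+1$ if II does. Thus $S$ is good if and only if at least one, respectively at least $2r$, of the sets $S-i$ are good. By induction, a set that misses an anchor or both items of a variable is never good. Every other set of size $s$ represents a partial assignment with $r$ free variables, and exactly $2r$ of its deletions are legal moves. It is therefore good exactly when I wins from that position. So $g(W)=0$ if and only if I wins the game, and Proposition \ref{prop:cascade} completes the reduction.
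\end{proof}

By comparison, the Fr\'echet mean in a tree is found exactly by minimizing one quadratic polynomial on each edge.

\section{Means of Positive Definite Matrices}
Positive definite $N\times N$ matrices form a Hadamard space with the metric
\[
d(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_F .
\]
Congruences $A\mapsto gAg^{\top}$ are isometries, and commuting matrices have the mean $(A_1\cdots A_n)^{1/n}$. The space contains no tripod, and the distances between input matrices are only polynomial in their length. Nevertheless, Lemma \ref{lem:far}(i) has an analogue with an exponentially small error. Fix a unit vector $v$. The function $\varphi(A)=\log(v^{\top}Av)$ is $1$-Lipschitz.

\begin{lemma}\label{lem:matrix}
Let $|V|=n$ and $d(A_i,I)\leq D$ for $i\in V$. For $0<\delta<1$ put $A_h=I-(1-\delta)vv^{\top}$ and $\eta=2e^{3D}\delta^{1/(2n+2)}$. Then
\[
\Bigl|\varphi(\beta(V+h))-\frac{\log\delta}{n+1}-\sum_{T\subseteq V}p(n,t)\,\varphi(\beta(T))\Bigr|\leq4n^2\eta .
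\]
\end{lemma}
\begin{proof}
Write $G_T=\beta(T+h)$, allowing $T=\emptyset$. Replacing each $A_i$, $i\in T$, by $I$ and using (B2) gives
\begin{equation}\label{eq:sandwich}
e^{-D}A_h^{1/(t+1)}\preceq G_T\preceq e^{D}A_h^{1/(t+1)}.
\end{equation}
The set $C$ of matrices having $v$ as an eigenvector is closed and convex, and $\varphi$ is affine on it. Fix $S\neq\emptyset$ and put
\[
X=\beta(S),\qquad u=\frac{Xv}{v^{\top}Xv}-v,\qquad g_\lambda=I+\lambda uv^{\top}.
\]
Then $u\perp v$, and $|u|\leq e^{2D}$ because $d(X,I)\leq D$. The $g_\lambda$ form a one-parameter group whose congruences preserve $\varphi$. Hence $\varphi$ is affine on the closed convex set $C_S=g_1Cg_1^{\top}$. This set contains $X$, since $g_{-1}Xg_{-1}^{\top}v=(v^{\top}Xv)v$.

The orbit $\lambda\mapsto g_\lambda G_Tg_\lambda^{\top}$ has constant speed, and by \eqref{eq:sandwich} this speed is at most
\[
2\,|G_T^{-1/2}u|\,|G_T^{1/2}v|\leq2e^{D}|u|\,\delta^{1/(2t+2)}\leq\eta .
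\]
Consequently $|d(G_T,C)-d(G_T,C_S)|\leq\eta$ for all $S$ and $T$.

We show by induction that $d(G_S,C)\leq2s\eta$, starting from $G_\emptyset=A_h\in C$. Each $G_{S-i}$ lies within $(2s-1)\eta$ of a point of $C_S$. The mean of these $s$ points and $X$ belongs to $C_S$. By (B1) and (B2), it lies within $(2s-1)\eta$ of $G_S$. This gives the induction step. As $\varphi$ is affine on $C_S$, it also gives
\[
\Bigl|\varphi(G_S)-\frac1{s+1}\Bigl(\varphi(\beta(S))+\sum_{i\in S}\varphi(G_{S-i})\Bigr)\Bigr|\leq4n\eta .
\]
Solving the recursion as in \eqref{eq:unroll} accumulates at most $n$ such errors.
\end{proof}

\begin{theorem}\label{thm:matrix}
Computing the entries of the Ando--Li--Mathias mean of positive definite rational matrices is \#P-hard, even if all matrices but one are diagonal.
\end{theorem}
\begin{proof}
Take a bipartite graph with $m$ vertices on each side and at least $m$ edges. Let $V$ consist of its edges and one further index $*$, and put $n=|V|$. We use $N=4m+1$ coordinates: $(u,+)$ and $(u,-)$ for each vertex $u$, and a coordinate $0$. For an edge $e$, let $a_{e,(u,\pm)}=\pm2$ if $u\in e$, and let all other $a_{e,j}$ vanish. Let $a_{*,(u,\pm)}=\mp2$ and $a_{*,0}=\sigma$, where $\sigma\in\{-1,1\}$. Put
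\[
A_i=\operatorname{diag}(2^{La_{i,j}})_j,\qquad L=n^4,\qquad v=N^{-1/2}(1,\dots,1)^{\top}.
\]
With $a_j(T)=\sum_{i\in T}a_{i,j}$, we have
\[
\varphi(\beta(T))=\log\Bigl(\frac1N\sum_j2^{La_j(T)/t}\Bigr).
\]
For $T\neq\emptyset$, all $a_{(u,\pm)}(T)$ vanish exactly when $T$ consists of $*$ and a perfect matching. In that case, changing $\sigma$ from $-1$ to $1$ increases $\varphi(\beta(T))$ by
\[
\lambda=\log\frac{4m+2^{L/(m+1)}}{4m+2^{-L/(m+1)}}\geq1.
\]
For every other $T$, some $a_{(u,\pm)}(T)$ is at least $2$, while $|a_0(T)|\leq1$. The increase is then between $0$ and $2^{-L/n}$.

Let $Z$ be the number of perfect matchings. By Lemma \ref{lem:matrix}, the two values of $\varphi(\beta(V+h))$ differ by $\lambda\,p(n,m+1)Z$, up to an error of $2^{-n^3}+8n^2\eta$. We may take $D=2L\sqrt N$. So a power $\delta$ of two with polynomially many bits makes this error smaller than $1/(4(n+1)!)$, and $A_h$ is then rational. Since $p(n,m+1)\geq1/(n+1)!$, rounding recovers $Z$. Finally, $v^{\top}\beta(V+h)v\geq e^{-D}\delta$ by \eqref{eq:sandwich}, so polynomially many digits of the entries suffice.
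\end{proof}

\section{Approximation Schemes}
The reductions above use exponentially small errors. We now ask what can be done at moderate accuracy, beginning with an arbitrary Hadamard space. Comparing $\beta_n$ with the means of its subfamilies is an idea of Navas \cite{navas}. We combine it with Enflo's inequality \cite{enflo}.

\begin{theorem}\label{thm:sub}
Let $x_1,\dots,x_n\in H$, $n\geq2$, and let $T$ be a uniformly random subset of $\{1,\dots,n\}$ of size $m\geq1$. Then
\[
\E\,d(\beta(T),\beta_n(x))^2\leq\Bigl(\frac1m-\frac1n\Bigr)\frac1{n(n-1)}\sum_{i\neq j}d(x_i,x_j)^2 .
\]
\end{theorem}
\begin{proof}
In a Hadamard space, the squared diagonals of a quadrilateral sum to at most the squared sides \cite{sturm}. Let $f:\{-1,1\}^r\to H$. Applying this to $f(\omega,1)$, $f(\omega,-1)$, $f(-\omega,-1)$, $f(-\omega,1)$ and using induction on $r$ gives Enflo's inequality
\[
\E\,d(f(\omega),f(-\omega))^2\leq\sum_{k=1}^r\E\,d(f(\omega),f(\omega^k))^2,
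\]
where $\omega$ is uniform and $\omega^k$ has its $k$-th sign reversed.

Let $T'$ be an independent copy of $T$. Repeated use of (B1) and (B3) gives $d(z,\beta_n(x))^2\leq\E\,d(z,\beta(T'))^2$ for every $z\in H$. It therefore suffices to bound $\E\,d(\beta(T),\beta(T'))^2$. Match $T\setminus T'$ with $T'\setminus T$ uniformly at random, and condition on $T\cap T'$ and on the resulting unordered pairs. Then $T$ is determined by independent fair signs, one for each pair, and $T'$ by the opposite signs. By (B2), reversing the sign of a pair $\{i,j\}$ moves the mean by at most $d(x_i,x_j)/m$. There are $m(1-m/n)$ pairs on average, and all pairs are equally likely to occur. Enflo's inequality gives the claim.
\end{proof}

In a Hilbert space the left-hand side equals half the right-hand side, so the order is optimal.

\begin{corollary}\label{cor:lln}
Let $X_1,X_2,\dots$ be i.i.d.\ and square integrable in a separable Hadamard space. There is a point $\beta_\infty\in H$ such that, for every $n$,
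\[
\E\,d(\beta_n(X_1,\dots,X_n),\beta_\infty)^2\leq\frac1n\,\E\,d(X_1,X_2)^2 .
\]
\end{corollary}
\begin{proof}
By exchangeability, Theorem \ref{thm:sub} gives $\E\,d(\beta_m,\beta_n)^2\leq(1/m-1/n)\,\E\,d(X_1,X_2)^2$ for $m\leq n$. So the means converge in $L^2$ at the stated rate. By (B2), the limit is unaffected by changing finitely many observations. It is constant by the zero-one law.
\end{proof}

The point $\beta_\infty$ is the canonical barycenter of \cite{esh,navas}. Subsampling makes the cost of an error $\varepsilon$ independent of $n$, but leaves it exponential in $\varepsilon^{-2}$. For well-conditioned matrices we remove this exponential. We estimate a few Taylor coefficients of $\beta_n$ at the identity and then extrapolate, in the spirit of Barvinok's interpolation method \cite{barvinok}.

We define formal power series $F_k$ in non-commuting variables $X_1,\dots,X_k$, which will represent $\beta_k(I+X_1,\dots,I+X_k)-I$. Write $F_k^{(r)}$ for the part of degree $r$. Each series has the form $F_k=\bar X+R_k$, where $\bar X=\frac1k\sum_iX_i$ and $R_k$ starts in degree two. Let
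\[
F_2=(1+\bar X)\sqrt{1-Z^2}-1,\qquad Z=(1+\bar X)^{-1}(X_1-X_2)/2 .
\]
For $k\geq3$, let $\hat X_i$ be $F_{k-1}$ applied to all variables but $X_i$. Put $Y=\frac1k\sum_i\hat X_i$ and $Z_i=(1+Y)^{-1}(\hat X_i-Y)$, and define $F_k$ by
\begin{equation}\label{eq:series}
F_k=Y+(1+Y)\,R_k(Z_1,\dots,Z_k).
\end{equation}
The linear part of $Z_i$ is $(\bar X-X_i)/(k-1)$, whose coefficients have $\ell^1$-norm $2/k$. In degree $r\geq2$, the unknown $F_k^{(r)}$ thus enters the right-hand side through a linear map of $\ell^1$-norm at most $(2/k)^r<1$. So \eqref{eq:series} has a unique solution, and it is symmetric in the variables.

The polynomial $F_n^{(r)}$ may have $n^r$ terms, so we sample from them. A \emph{sampler of weight $c$} for a homogeneous polynomial $F$ produces a random monomial $w$ and a number $\xi\in[-1,1]$ with $F=c\,\E(\xi w)$. From now on, each arithmetic operation and each draw of a uniform random number has unit cost.

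\begin{lemma}\label{lem:sampler}
There is a universal constant $C$ such that every $F_n^{(r)}$ has a sampler of weight at most $C^r$. The weight can be computed, and a sample drawn, at an expected cost polynomial in $n$ and $r$.
\end{lemma}
\begin{proof}
We use the recursive method of random generation \cite{fzv}. Collect the weights of the homogeneous parts of a series in a scalar series $\sum_rc_rz^r$. To sample a sum, choose a summand with probability proportional to its weight. To sample a product, split the degree in the same way and multiply independent samples. To sample a substitution, choose the degrees, sample the outer monomial, and replace its letters by independent samples. The weight series then add, multiply and compose. The random choices can be made one at a time from tables of coefficients. For $k=2$ this gives the weight series
\[
f_2(z)=z+(1+z)\Bigl(1-\sqrt{1-z^2/(1-z)^2}\Bigr).
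\]

Let $k\geq3$. The series $\hat X_i$ and $Y$ have weight series $f_{k-1}=\sum_rc_{k-1,r}z^r$. The essential point is a cancellation in $\hat X_i-\hat X_j$. By symmetry, only the monomials of $\hat X_i$ containing $X_j$ and those of $\hat X_j$ containing $X_i$ survive. To sample the former in degree $r$, draw $(\xi,w)$ for $\hat X_i^{(r)}$, and let $e\leq r$ be the number of distinct letters in $w$. Apply a uniform permutation of the $k-1$ variables, conditioned on the result containing $X_j$, and multiply $\xi$ by $e/r$. The conditioning event has probability $e/(k-1)$, so this sampler has weight $rc_{k-1,r}/(k-1)$. As $\hat X_i-Y=\frac1k\sum_{j\neq i}(\hat X_i-\hat X_j)$, each $Z_i$ has the weight series
\[
g_k=\frac{2zf_{k-1}'}{k(1-f_{k-1})}.
\]
Following \eqref{eq:series}, we put $f_k=z+\rho_k$, where $\rho_k$ starts in degree two and solves
\begin{equation}\label{eq:weights}
\rho_k=\Gamma(\rho_k),\qquad\Gamma(\rho)=\rho_{k-1}+(1+f_{k-1})\,(\rho\circ g_k).
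\end{equation}
This determines the coefficients $c_{k,r}\geq0$ successively, at polynomial cost.

In degree one we output a uniform letter. In degree $r\geq2$ we sample the right-hand side of \eqref{eq:series}. With probability $(2/k)^r\leq4/9$, this calls the same sampler again, together with samplers of degree one. Otherwise it only calls samplers with a smaller value of $k+r$. So it terminates almost surely, and uniqueness in \eqref{eq:series} shows that its expectation is correct.

A call of degree $r$ makes at most $r+1$ calls, whose degrees $r_j$ satisfy $\sum_j(r_j-1)\leq r-1$. Merge each call with its chain of self-calls, which has bounded expected length. The resulting tree has depth at most $n+r$, and each generation has at most $r$ calls of degree at least two. The expected cost is thus polynomial.

It remains to bound the weights uniformly in $k$, which we do by Cauchy's method of majorants. Write $\ll$ for coefficientwise inequality. The iterates of $\Gamma$, started at $0$, increase to $\rho_k$.

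First, each $f_k$ converges near $0$. By induction there are $K,z_0>0$ such that $\rho_{k-1}(z)\leq Kz^2$, $f_{k-1}(z)\leq1/2$ and $g_k(z)\leq3z/4$ on $[0,z_0]$. Then $\Gamma$ preserves the bound $\rho(z)\leq7Kz^2$ on this interval. In particular, for $k=256$ there is $a_k\geq32$ with
\begin{equation}\label{eq:majorant}
c_{k,r}\leq a_k^{r-1}/r^3\qquad\text{for all }r\geq1.
\end{equation}
We claim that \eqref{eq:majorant} persists for $k>256$ with $a_k=a_{k-1}(1+4096/k^2)$. This sequence is bounded, so the claim proves the lemma.

Put $a=a_{k-1}$ and $u(z)=\sum_{r\geq1}(az)^r/r^2$. Then $u^2\ll16u$, and $f_{k-1}\ll zf_{k-1}'\ll u/a$. It follows that $uf_{k-1}\ll u/2$ and $g_k\ll4u/(ka)$. If $\rho$ starts in degree two and its coefficients obey \eqref{eq:majorant}, then $a_k\leq2a$ gives
\[
(1+f_{k-1})(\rho\circ g_k)\ll2\sum_{j\geq2}(2a)^{j-1}\Bigl(\frac4{ka}\Bigr)^j16^{j-1}u\ll\frac{2048}{ak^2}\,u .
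\]
For $r\geq2$, the coefficient of $z^r$ in $\Gamma(\rho)$ is therefore at most
\[
\frac{a^{r-1}}{r^3}\Bigl(1+\frac{2048r}{k^2}\Bigr)\leq\frac{a_k^{r-1}}{r^3}.
\]
So $\Gamma$ preserves \eqref{eq:majorant}, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:taylor}
For all symmetric matrices $X_1,\dots,X_k$ of sufficiently small norm,
\[
\beta_k(I+X_1,\dots,I+X_k)=I+F_k(X).
\]
\end{lemma}
\begin{proof}
All series converge absolutely near $0$, since their weight series do. For $k=2$, congruence by $(I+\bar X)^{-1/2}$ turns the two matrices into commuting matrices $I\pm\tilde Z$, whose mean is $(I-\tilde Z^2)^{1/2}$. This gives the formula.

Let $k\geq3$, and put $M=I+Y$ and $\tilde Z_i=M^{1/2}Z_iM^{-1/2}$. By induction, the matrices $I+\hat X_i=M^{1/2}(I+\tilde Z_i)M^{1/2}$ are the means of $k-1$ of the given matrices. The $\tilde Z_i$ are symmetric and sum to zero, so \eqref{eq:series} reads
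\[
I+F_k(X)=M^{1/2}\bigl(I+F_k(\tilde Z)\bigr)M^{1/2}.
\]
The mean satisfies the same identity, by (B1) and invariance under congruence. Hence the difference $E(X)$ of the two sides of the lemma satisfies $E(X)=M^{1/2}E(\tilde Z)M^{1/2}$. Let $\|X\|$ be the largest operator norm of the $X_i$. For small $X$ we have $\|\tilde Z\|\leq\frac34\|X\|$ and $\|M\|\leq1+2\|X\|$. Since $E$ is continuous and $E(0)=0$, iteration gives $E(X)=0$.
\end{proof}

For the extrapolation we use L\"owner's theorem \cite[Section V.4]{bhatia} in the following form. If $\alpha>0$ and $f$ is operator monotone on $(-\infty,1/\alpha)$, then there is a finite positive measure $\mu$ with
\begin{equation}\label{eq:loewner}
f(z)=f(0)+\int_{[0,\alpha]}\frac{z}{1-\lambda z}\,d\mu(\lambda).
\end{equation}
See \cite{palfia} for versions in several variables. We also use that $\beta_n$, on complex positive definite matrices, is monotone in each argument and respects direct sums and unitary conjugation. These properties pass from the geometric mean of two matrices to $\beta_n$ \cite{alm}.

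\begin{theorem}\label{thm:fpras}
Let $\kappa\geq2$ and $0<\varepsilon<1$. There is a randomized algorithm which, given $N\times N$ matrices with $\kappa^{-1}I\preceq A_1,\dots,A_n\preceq I$, returns a matrix $G$ such that
\[
(1-\varepsilon)\,\beta_n(A_1,\dots,A_n)\preceq G\preceq(1+\varepsilon)\,\beta_n(A_1,\dots,A_n)
\]
with probability at least $3/4$. Its expected cost is $(nN)^{O(1)}(\kappa/\varepsilon)^{O(\sqrt\kappa)}$, with universal implied constants.
\end{theorem}
\begin{proof}
Put $X_i=A_i-I$ and $\alpha=1-1/\kappa$, so that $-\alpha I\preceq X_i\preceq0$. For a unit vector $v$ and $z<1/\alpha$, let
\[
\phi(z)=v^{\top}\beta_n(I+zX_1,\dots,I+zX_n)\,v .
\]
If $T$ is Hermitian with spectrum below $1/\alpha$, diagonalizing it shows that
\[
\phi(T)=(v\otimes I)^{*}\,\beta_n(I+X_1\otimes T,\dots,I+X_n\otimes T)\,(v\otimes I).
\]
Hence $-\phi$ is operator monotone and has a representation \eqref{eq:loewner}. Comparing Taylor coefficients by Lemma \ref{lem:taylor}, we obtain
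\[
v^{\top}F_n^{(r+1)}(X)v=-\int\lambda^r\,d\mu,\qquad v^{\top}\beta_n(A)v=1-\int\frac{d\mu}{1-\lambda}.
\]
The total mass of $\mu$ is $-v^{\top}\bar Xv\leq1$.

Let $q=\lceil\sqrt\kappa\log(2\kappa/\varepsilon)\rceil$, let $T_q$ be the Chebyshev polynomial, and put
\[
Q(\lambda)=\frac{T_q(2\lambda/\alpha-1)}{T_q(2/\alpha-1)},\qquad\frac{1-Q(\lambda)}{1-\lambda}=\sum_{r=0}^{q-1}\gamma_r\lambda^r .
\]
We have $T_q(2/\alpha-1)\geq\frac12\bigl(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\bigr)^q\geq\frac12e^{2q/\sqrt\kappa}$. So on $[0,\alpha]$, the last polynomial differs from $1/(1-\lambda)$ by at most $2\kappa e^{-2q/\sqrt\kappa}\leq\varepsilon/(2\kappa)$. As $v$ was arbitrary,
\[
\Bigl\|\beta_n(A)-I-\sum_{r=0}^{q-1}\gamma_rF_n^{(r+1)}(X)\Bigr\|\leq\frac{\varepsilon}{2\kappa}.
\]
The coefficients of $T_q$ have $\ell^1$-norm at most $3^q$, and $2/\alpha\leq4$. Hence $|\gamma_r|\leq1+15^q$.

Replace each $F_n^{(r+1)}$ by a weighted sample from Lemma \ref{lem:sampler}, and evaluate the monomials at $X$. Since $\|X_i\|\leq1$, this is an unbiased estimator of the sum with Frobenius norm at most $\sqrt N\,C_1^q$, for a universal $C_1$. Average $\lceil16NC_1^{2q}\kappa^2/\varepsilon^2\rceil$ independent copies, add $I$, and let $G$ be the symmetric part of the result. By Chebyshev's inequality, $\|G-\beta_n(A)\|\leq\varepsilon/\kappa$ with probability at least $3/4$. The claim follows from $\beta_n(A)\succeq\kappa^{-1}I$.
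\end{proof}

Multiplying one $A_i$ by $c>0$ multiplies the mean by $c^{1/n}$. Theorem \ref{thm:fpras} therefore covers all families of matrices whose condition numbers are at most $\kappa$. Together with Corollary \ref{cor:lln}, it also estimates the canonical barycenter of any distribution on $\{\kappa^{-1}I\preceq A\preceq I\}$ at polynomial cost for fixed $\kappa$. The following table collects the results.

\begin{center}
\begin{tabular}{lll}
\toprule
Space & Accuracy & Complexity of $\beta_n$\\
\midrule
Finite metric trees & $b$ digits & PSPACE-complete\\
Open books, at least three sheets & $b$ digits & \#P-hard\\
Positive definite matrices & $b$ digits & \#P-hard\\
Matrices, bounded condition number & factor $1\pm\varepsilon$ & randomized polynomial\\
Any Hadamard space & $\varepsilon\cdot{}$diameter & $O(\varepsilon^{-2})$ points suffice\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}
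The axiomatic mean converges at the same worst-case rate as the Fr\'echet and inductive means, although in general to a different point. Computationally it is of a different kind. No polynomial time algorithm computes it on trees unless $\mathrm P=\mathrm{PSPACE}$, and none does so for matrices unless all counting problems in \#P can be solved in polynomial time. These statements apply to every algorithm, whether or not it follows the defining recursion.

Several cases lie between our upper and lower bounds. The matrices in Theorem \ref{thm:matrix} have growing size and exponentially large condition numbers. We do not know whether hardness persists when either is bounded. Conversely, can the cost in Theorem \ref{thm:fpras} be made polynomial in $\kappa$, or even in $\log\kappa$? Our universal constants are large, and the algorithm is not meant as a practical method in its present form.

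The trees in Theorem \ref{thm:tree} have a growing number of branch points, while one branch point already gives \#P-hardness. Is the problem PSPACE-complete on the tripod? It is also natural to ask which of the results hold for the mean of Bini, Meini and Poloni.

\end{document}
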